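# Meta-Learning without Negative Transfer in Linear Time-Varying Environments: The Critical Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing data across related systems speeds up identification, but it can hurt when the systems are unrelated. For Gaussian means, Stein's paradox removes this danger once there are three parameters. We ask what happens in the episodic block model of Lin, Wang and Zhang, where a linear system is constant on each of $D$ blocks of length $L$. For scalar autonomous blocks with $L\ge4$ and in-sample prediction loss, we determine exactly when blockwise least squares can be uniformly improved. If the state is reset before every block, this is possible if and only if $D\ge L$. If the system starts at rest and is never reset, it is possible if and only if $L^{D-2}>(L-1)^D$, which takes about $2L\ln L$ blocks. If it starts from a standard Gaussian state and is never reset, it is impossible for every $D$. In any dimension, with inputs and resets, we also give an explicit adaptation rule for $D\ge\tilde O(L)$ blocks. It beats least squares on every parameter sequence and removes most of the risk when the initialization is accurate.

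## 1 Introduction

Model-based control in a changing environment has to identify each new model from a short trajectory. Lin, Wang and Zhang [1] describe such an environment as a sequence of time-invariant blocks. They learn an initialization from past blocks and adapt it to new ones. In their simulations this outperforms the least squares estimator (LSE) when the model is near the initialization, and their error bound grows with the dissimilarity between blocks.

A user who does not know the dissimilarity would like a method that is better than the LSE for some models and worse for none. For Gaussian means, three tasks suffice [2, 3]. A dynamic system differs in two respects: (1) *parameter-dependent information*: the more unstable a block is, the more precisely it is observed; (2) *persistent states*: without a reset, each block determines how well the next one is excited. Both turn out to change the answer.

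This paper makes three contributions.

(1) For scalar blocks with resets, the critical number of blocks is exactly $L$. Longer blocks therefore make uniform improvement harder.

(2) Without resets, the critical number is the least $D$ with $L^{D-2}>(L-1)^D$ if the system starts at rest. It is infinite if the system is already running, so Stein's paradox is then absent however many parameters are estimated.

(3) For arbitrary state and input dimensions, we construct a rule that uses any given initialization and dominates the LSE in finite samples. The number of blocks it needs is linear in $L$ up to logarithms, which is necessary in the scalar case by (1).

The guarantees range over all parameters, including unstable ones. If the parameters are known to lie in a bounded interval, clipping already improves the scalar LSE. The exact thresholds in (1) and (2) are claimed only for scalar autonomous blocks and the loss defined below.

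### 1.1 Related Work

*Meta-Learning and System Identification:* Sharp error bounds for the LSE are available for one or many trajectories [4, 5, 6]. Methods that share data across systems include MAML-based identification [1], joint and federated identification [7, 8], and PAC-Bayesian meta-learning [9]. Their guarantees rest on a similarity model and do not compare risks at every parameter. Exact safeguards against negative transfer are studied for static models, e.g., in [10]. Shrinkage in general parametric models has a local asymptotic theory [11], and James–Stein ideas have been applied to state filtering [12].

*Admissibility:* We use the criteria of Blyth [13] and Stein [14]. Our guide is the link between admissibility and recurrence, found by Brown [15] and extended by Eaton [16]. Brown's theorem assumes a fixed covariance, whereas the information here is random and depends on the parameters, so we argue directly. Critical dimensions other than three are known for other families and weighted losses [17, 18], and the paradox cannot occur on finite sample spaces [19]. We are not aware of earlier thresholds governed by trajectory length or by resets.

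## 2 Problem Formulation

### 2.1 Episodic Block Model with and without Resets

Block $d\in\{1,\dots,D\}$ evolves as
$$x_{t+1,d}=\phi_dz_{t,d}+w_{t,d},\qquad 0\le t<L.$$
Here $\phi_d=[A_d,B_d]\in\mathbb R^{n\times(n+m)}$ is unknown, and $z_{t,d}$ stacks the state $x_{t,d}$ and the input $u_{t,d}$. Noises and inputs are independent standard Gaussian vectors. States and inputs are observed. We allow $m=0$, which also describes a block under fixed linear feedback. There are three protocols.

- **(R) Reset:** $x_{0,d}=0$ for every $d$, as in the offline phase of [1].
- **(C) Cold start:** $x_{0,1}=0$ and $x_{0,d+1}=x_{L,d}$, as in the time-varying model of [1].
- **(W) Warm start:** $x_{0,1}\sim\mathcal N(0,I)$, independently of the rest, and $x_{0,d+1}=x_{L,d}$.

### 2.2 Meta-Learning without Negative Transfer

Let $Z_d=[z_{0,d},\dots,z_{L-1,d}]$ and $X_d=[x_{1,d},\dots,x_{L,d}]$. The LSE is $\hat\phi_d=X_dZ_d^\dagger$. An estimator $\tilde\phi$ may use all blocks, and its risk is the in-sample prediction error
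$$\mathcal R(\phi,\tilde\phi)=\mathbb E\sum_{d=1}^D\|(\tilde\phi_d-\phi_d)Z_d\|_F^2 .$$
It *dominates* the LSE if its risk is no larger for every $\phi$ and smaller for some $\phi$. The LSE is *admissible* if nothing dominates it. In that case every method that ever helps also suffers negative transfer.

We ask three questions. How many blocks does domination require? Do resets matter? How much can be gained without any loss elsewhere?

## 3 Performance Analysis of Scalar Blocks

In this section $n=1$, $m=0$, $L\ge4$, and $\phi_d=a_d$. Constants may depend on $D$ and $L$. Define
$$S_d=\sum_{t=0}^{L-1}x_{t,d}^2,\qquad S_d^+=\sum_{t=1}^{L}x_{t,d}^2,\qquad N_d=\sum_{t=0}^{L-1}w_{t,d}x_{t,d}=S_d(\hat a_d-a_d).$$
The estimator $\hat a-\chi$ reduces the risk by
$$\Delta(a,\chi)=\sum_d\mathbb E_a[2\chi_dN_d-S_d\chi_d^2].$$
For a finite measure $\pi$, let $\mathcal E(\pi)=\sup_\chi\int\Delta(a,\chi)\,d\pi$. Optimizing over multiples of a scalar statistic $\chi$ gives
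$$\Big(\int\mathbb E_a[\chi N_d]\,d\pi\Big)^2\le\mathcal E(\pi)\int\mathbb E_a[S_d\chi^2]\,d\pi. \tag{1}$$
The classical criteria take the following form. All proofs are in the appendix.

**Lemma 1.** *(i) The LSE is admissible if there are compactly supported Lipschitz functions $h_T\to1$ pointwise with*
$$\sum_d\int(\partial_dh_T)^2\,\mathbb E_a[1/S_d]\,da\to0. \tag{2}$$
*(ii) It is inadmissible if $\mathcal E(\pi)$ is bounded away from zero over finitely supported $\pi$ with $\pi\{0\}\ge1$.*

### 3.1 Upper Bound on $\mathcal E$: Cutting Off Unstable Blocks

Write $\langle a\rangle=\max(1,|a|)$ and $q=1-1/L$. Let $\sigma_d$ be the standard deviation of $x_{0,d}$.

**Lemma 2.** *If block $d$ starts at zero, then $\mathbb E_a[1/S_d]\le C\langle a_d\rangle^{-(L-3)}$. Otherwise $\mathbb E_a[1/S_d]\le C\sigma_d^{-1}\langle a_d\rangle^{-(L-2)}$.*

Instability in a block, or in its predecessors, thus makes a cutoff in (2) cheap.

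**Lemma 3.** *The LSE is admissible under (R) if $D<L$, under (C) if $q^D>L^{-2}$, and under (W) for all $D$.*

### 3.2 Lower Bound on $\mathcal E$: A Mass Propagation Approach

Consider (R) or (C). We show that a prior with small $\mathcal E$ must spread without end. Suppose that $\pi$ is finitely supported and that, for some $p$ and $R$,
$$\mathcal E(\pi)\le1,\qquad \pi(\|a\|_\infty\le R)=R^p,\qquad \pi(\|a\|_\infty\le r)\le r^p\quad(r\ge R). \tag{3}$$

**Lemma 4.** *There is $C_0=C_0(D,L)$ such that, if $p\ge C_0$ and $R$ is large enough in terms of $p,D,L$, then (3) implies*
$$\pi\big(R\le|a_j|\le R^{C_0}\text{ for all }j\big)\ge R^{p-C_0}.$$

Put $\xi_j=\log|a_j|$. Let $\nu$ be the image under $\xi$ of $\pi(da)/\prod_j|a_j|$, discarding atoms with a zero coordinate. Define the smoothed prior density
$$M(\xi^0)=\int\Psi(\xi-\xi^0)\,d\nu(\xi),\qquad \Psi(\xi)=e^{-K\sqrt{1+\|\xi\|^2}}.$$
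To move along coordinate $d$, we emphasize trajectories on which block $d$ is quiet. For $v\ge1$, set
$$\omega=e^{-S_d^+/(2v^2)},\qquad\bar\omega=\mathbb E_a\omega,\qquad\tilde{\mathbb E}_a f=\mathbb E_a[\omega f]/\bar\omega .$$

**Lemma 5.** *Given $p,\eta,\epsilon,C_1>0$, there are $K,C,T_0$ with the following property. Assume (3), $T\ge\max(T_0,\log R)$, $\|\xi^0\|_\infty\le C_1T$ and $v\le e^{C_1T}$. Suppose that, whenever $\|\xi-\xi^0\|_\infty\le\epsilon T$,*
$$\tilde{\mathbb E}_aS_j^+\ge e^{\eta T}\ \text{ for all }j,\qquad \frac{v^2}{\bar\omega\prod_j|a_j|}\le\rho . \tag{4}$$
*Then at $\xi^0$,*
$$|\partial_dM|\le C\big(\sqrt{\rho M}+e^{-\eta T/8}M+e^{-T}\big).$$

The first condition in (4) says that every parameter can still be read accurately from the weighted data. The second measures the cost of the move.

### 3.3 Summary of Main Results

**Theorem 1.** *Let $n=1$, $m=0$ and $L\ge4$.*

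1. *Under (R), the LSE can be dominated if and only if $D\ge L$.*
2. *Under (C), it can be dominated if and only if $L^{D-2}>(L-1)^D$.*
3. *Under (W), it cannot be dominated for any $D$.*

Some values of the critical number of blocks are listed below.

| $L$ | Gaussian means | Reset | Cold start | Warm start |
|---|---|---|---|---|
| 4 | 3 | 4 | 10 | $\infty$ |
| 10 | 3 | 10 | 44 | $\infty$ |
| 100 | 3 | 100 | 917 | $\infty$ |

**Impact of the Initial State.** Under (C), the state $x_{1,1}$ is standard Gaussian. A cold start is therefore a warm start whose first block is one step shorter. Losing this single transition lowers the critical number from infinity to about $2L\ln L$. The reason is that the gain $a_1^{L-1}a_2^L$ can stay bounded while the parameter volume $|a_1a_2|$ grows like $|a_1|^{1/L}$. In the proof, each further block multiplies this small exponent by $1/q$.

**Impact of Unknown Inputs.** An unknown $B_d$ behaves like a location parameter and restores the classical effect. Under (R) with $m\ge1$ and $Dn\ge3$, subtract
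$$\frac{\tau\,x_{1,d}u_{0,d}^T}{\|u_{0,d}\|^2\sum_j\|x_{1,j}\|^2},\qquad \tau=\frac{Dn-2}{\max_j(1+L/\|u_{0,j}\|^2)},$$
from $\hat B_d$. Conditionally on the first inputs, Stein's identity shows that the risk falls by at least $\mathbb E[\tau(Dn-2)/\sum_j\|x_{1,j}\|^2]$. Neither this observation nor Theorem 1 promises a large improvement, which we address next.

## 4 Error Bound for an Explicit Adaptation Rule

Consider (R) with any $n\ge1$, $m\ge0$ and $L\ge2$. Let $\phi_\theta=[A_\theta,B_\theta]$ be a fixed initialization, for instance one learned from separate blocks. Put
$$k=DnL,\qquad J=\sum_d\|X_d-\phi_\theta Z_d\|_F^2,\qquad J_0=\sum_d\|X_d\|_F^2,$$
and define
$$\tilde\phi_d=\hat\phi_d-e^{-s(J-k)/2}(\hat\phi_d-\phi_\theta)-\hat\phi_d/J_0,\qquad s=\frac{c_1}{Dn}. \tag{5}$$
The first correction returns to the initialization when its residuals have the size of pure noise. The second is very small. It provides a positive gain everywhere, which covers the possible harm from the first.

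**Theorem 2.** *There are absolute constants $c_1,c_2,C$ such that the following holds. Let $\kappa=(1+\|B_\theta\|_F)\sum_{t=0}^{L-1}\|A_\theta^t\|$, and suppose $D\ge c_2L\log^2(\kappa k)$. Then, for every sequence $\phi$, we have $\mathcal R(\phi,\tilde\phi)<\mathcal R(\phi,\hat\phi)$ and*
$$\frac{\mathcal R(\phi,\tilde\phi)}{\mathcal R(\phi,\hat\phi)}\le C\,\frac{L+\mathcal Q}{Dn},\qquad\mathcal Q=\mathbb E\sum_d\|(\phi_d-\phi_\theta)Z_d\|_F^2 .$$

No stability or similarity of the true models is assumed. For scalar autonomous blocks and $|A_\theta|\le1$, nothing can be gained safely with $L-1$ blocks. With order $L\log^2L$ blocks, all but an $O(1/\log^2L)$ fraction of the risk at the initialization can be removed safely.

## 5 Conclusions

For scalar episodic blocks, uniform improvement on least squares takes $L$ blocks with resets and about $2L\ln L$ blocks after a cold start. It is impossible after a warm start. With resets, an explicit rule achieves a large improvement in any dimension from $\tilde O(L)$ blocks. We have not treated other losses, unknown noise levels, or exact thresholds for vector states.

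## A Proof of Lemma 1

Let $p_a$ be the data density and $w$ the vector of all noises. Then $p_a>0$ and $\partial_dp_a=N_dp_a$. The loss of the LSE is $\sum_dN_d^2/S_d\le\|w\|^2$, so its risk is bounded and, by dominated convergence, continuous in $a$.

(i) Integrating by parts in $a$ for fixed data and completing the square gives
$$\int\Delta(a,\chi)h^2da=\sum_d\iint(-4\chi_dh\,\partial_dh-S_d\chi_d^2h^2)\,p_a\,da\,dx\le4\sum_d\int(\partial_dh)^2\mathbb E_a[1/S_d]\,da .$$
If $\Delta(\cdot,\chi)\ge0$, then $\Delta(a,\chi/2)\ge\frac14\sum_d\mathbb E_a[S_d\chi_d^2]$. Apply the display to $\chi/2$. By (2) and Fatou's lemma, $\chi=0$ almost everywhere.

(ii) Let $c>0$ be the lower bound. For a finite parameter set containing $0$, consider the convex set of vectors lying below some $\Delta(\cdot,\chi)$. Its closure contains $c\mathbf 1_{\{0\}}$. Otherwise a separating hyperplane would give nonnegative weights $\pi$ with $0\le\mathcal E(\pi)<c\pi\{0\}$, which is impossible since $\mathcal E$ is homogeneous.

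Hence there are $\chi^i$ with $\liminf_i\Delta(a,\chi^i)\ge c\mathbf 1\{a=0\}$ for all rational $a$. The vectors $(\sqrt{S_d}\chi_d^i)_d$ are eventually bounded in $L^2(p_0)$. By Mazur's lemma, some convex combinations of their tails converge almost everywhere. By convexity and Fatou's lemma, the limit satisfies the same inequalities. Its risk is lower semicontinuous in $a$, again by Fatou's lemma, so $\Delta\ge0$ everywhere. ∎

## B Proof of Lemma 2

Let $y_{t+1}=ay_t+w_t$, where $y_1$ is independent of the noises and has density at most $1/\sigma$. Put $S=\sum_{t=1}^ky_t^2$ with $k\ge3$, and $\varrho^2=w_1^2+w_2^2$. Since $\varrho^2\le4\langle a\rangle^2S$, for each $t$ we have
$$S\ge y_t^2/2+\varrho^2/(8\langle a\rangle^2).$$
The reciprocal of the right side has integral $C\langle a\rangle/\varrho$ in $y_t$.

Fix the noises and integrate over $y_1$. If $|a|\le1$, use $t=1$. Otherwise use $t=k$, with $dy_1=|a|^{-(k-1)}dy_k$. As $\mathbb E[1/\varrho]<\infty$, we obtain $\mathbb E[1/S]\le C\sigma^{-1}\langle a\rangle^{-(k-2)}$. Take $k=L-1$ for a block starting at zero and $k=L$ otherwise. ∎

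## C Proof of Lemma 3

**Reset.** Take $h_T=(1-T^{-1}\log^+\|a\|_\infty)^+$. Almost everywhere, $\partial_dh_T\ne0$ requires $|a_d|=\|a\|_\infty$. By Lemma 2, the sum in (2) is at most $CT^{-2}\int_1^{e^T}r^{D-L}dr\le C/T$.

**Notation for the other protocols.** Put $\alpha=\xi/T$, $\Pi_d=\alpha_1+\dots+\alpha_d$ and $s_d=T^{-1}\log\sigma_d$. By Lemma 2, term $d$ of (2) is at most $C\int(\partial h_T/\partial\xi_d)^2e^{T\kappa_d}d\xi$, where
$$\kappa_1=\Pi_D-2\alpha_1-(L-3)\alpha_1^+,\qquad\kappa_d=\Pi_D-s_d-2\alpha_d-(L-2)\alpha_d^+\quad(d\ge2).$$
Our cutoffs have bounded $\xi$-gradients, vanish unless all $\alpha_j\le3/2$, and vary in $\xi_d$ only where $\alpha_d\ge-C$. It suffices to show that $\kappa_d\le-c<0$ there. The integrand is then at most $C\min(e^{-cT},e^{\sum_j\xi_j+CT})$, whose integral over $\{\xi_j\le3T/2\text{ for all }j\}$ tends to zero. We suppress errors of order $1/T$ in relations among exponents, and we use
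$$\sum_{j=d+1}^Dq^{j-1}=Lq^d-Lq^D,\qquad(L-1)q^{d-1}=Lq^d,\qquad Lq^2=L-2+1/L. \tag{6}$$

Let $\vartheta(t)=\min(1,t^+)$, $\beta_1=3/2$, and $\beta_d=q^{d-1}$ for $d\ge2$. Put $h^\square=\prod_d\vartheta(\beta_dT-\xi_d)$. Where $h^\square$ varies in $\xi_d$, we have $\alpha_d=\beta_d$ and $\alpha\le\beta$. By (6) and $L\ge4$,
$$\kappa_1\le-Lq^D,\qquad\kappa_d\le\Pi_{d-1}-s_d-Lq^D\quad(d\ge2) \tag{7}$$
on the respective faces.

**Warm start.** Here $s_d\ge\max(0,L\Pi_{d-1})\ge\Pi_{d-1}$. By (7), $h_T=h^\square$ works.

**Cold start.** Let $\delta=Lq^D-1/L>0$. The responses to the last and first noises give
$$s_d\ge\max(0,L\Pi_{d-1}-\alpha_1)\ge\Pi_{d-1}-\alpha_1/L .$$
Take $h_T=h^\square h^\circ$, where
$$h^\circ=1-\vartheta\big(T(\alpha_1-1)\big)\,\vartheta\big(T(1-\min_{j\ge2}\Pi_j)\big).$$

First suppose the derivative falls on $h^\square$. Since $h^\circ>0$, either $\alpha_1\le1$ or $\Pi_j\ge1$ for all $j\ge1$. For $d\ge2$, the first case gives $\Pi_{d-1}-s_d\le1/L$, and the second gives $\Pi_{d-1}-s_d\le3/2-(L-1)<0$. So (7) yields $\kappa_d\le-\delta$ for every $d$.

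Now suppose it falls on $h^\circ$. Then $\alpha_1\ge1$, and $\Pi_i\le1$ at the minimizing index $i\ge2$. By (6), $\Pi_D\le L-1-\delta$. If $i\ge3$, this improves to $\Pi_D\le L-3/2-\delta$, because $q^2\ge1/2$. In particular $\kappa_1\le-\delta$.

A derivative in a direction $d\ge2$ also requires $d\le i$ and all $\Pi_j\ge1$. Then
$$s_d+2\alpha_d\ge(L-2)\Pi_{d-1}+2-\alpha_1 .$$
This is at least $L-1$ for $d=2$ and at least $L-3/2$ for $d\ge3$. Hence $\kappa_d\le-\delta$ in every case. ∎

## D Proof of Lemma 4

Set $r_D=R^2$, $r_{d-1}=r_d^{2DL+3}$, and
$$H_d=\{\|a\|_\infty\le r_d,\ |a_j|\ge4^dR\text{ for all }j>d\}.$$
Then $\pi(H_D)\ge R^p$. We show inductively that $\pi(H_{d-1})\ge R^{-C}\pi(H_d)$, with $C$ independent of $p$.

Write $r=r_d$ and $h=4^dR/2$. Let $\Omega$ be the event that:

- all states before $x_{L,d}$, except the prescribed zeros, lie in $[1/r,2/r]$;
- $x_{L,d}\in[1,2]$;
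- $r^{2DL}\ge|x_{L,j}|\ge h|x_{L-1,j}|\ge h$ for all $j>d$.

For $a\in H_d$, each interval constraint has conditional probability at least $c/r$, since the conditional mean is at most $2$ in absolute value. The last requirement has probability at least $c$: it suffices that all later noises lie in $[-3,3]$ and that $|x_{L-1,j}|\ge1$ for $j>d$. Thus
$$\mathsf m:=\int\mathbb P_a(\Omega)\,d\pi\ge r^{-C}\pi(H_d),$$
which exceeds $(8L)^2$ when $p$ and $R$ are large.

On $\Omega$ we have $\hat a_d\ge r/(4L)$ and $S_d\ge r^{-2}$. Inequality (1) with $\chi=\mathbf 1_\Omega/S_d$ gives
$$\int a_d\,\mathbb P_a(\Omega)\,d\pi\ge\frac{r\mathsf m}{4L}-r\sqrt{\mathsf m}\ge\frac{r\mathsf m}{8L}.$$
Parameters with $a_d\le r/(16L)$ contribute at most half of this bound.

If $\|a\|_\infty>r_{d-1}$, then $\Omega$ forces $\|w\|\ge\|a\|_\infty/(2r)$. If $|a_j|<h/2$ for some $j>d$, it forces $\|w\|\ge R$. By Gaussian tails and (3), these two cases contribute $o(1)$ as $R\to\infty$. All remaining parameters lie in $H_{d-1}$. Therefore $r_{d-1}\pi(H_{d-1})\ge\mathsf m$, as required. ∎

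## E Proof of Lemma 5

**Preliminaries.** The weighted law $\tilde{\mathbb P}_a$ has density proportional to $e^{-\Phi/2}$, where $\Phi=\|w\|^2+S_d^+/v^2$. Under this law $\Phi$ is $\chi^2_{DL}$-distributed.

Let $\Sigma$ be the covariance of $(x_{1,d},\dots,x_{L,d})$ under $\mathbb P_a$. Then
$$\bar\omega^{-2}=\det(I+\Sigma/v^2)=\sum_{\mathcal I}v^{-2|\mathcal I|}\det\Sigma_{\mathcal I}.$$
By the Markov property, each principal minor is a product of successive conditional variances. These are polynomials in the $e^{2\xi_j}$ with nonnegative coefficients. Hence $\log\bar\omega$ has bounded first and second derivatives in $\xi$, uniformly in $v$. The conditional variance across a gap of $g$ steps is at most $L\langle a_d\rangle^{2g}$, which also gives
$$1/\bar\omega\le C\max_{1\le t\le L}(\mathbb E_ax_{t,d}^2)^{1/2}. \tag{8}$$

Let $\mathcal V=\sum e_{t,j}x_{t,j}\,\partial/\partial x_{t,j}$, summed over $1\le t\le L$ and all blocks. Here $e_{t,d}=t$, $e_{t,j}=L$ for $j>d$ under (C), and $e_{t,j}=0$ otherwise. Then
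$$\mathcal V\|w\|^2/2=\sum e_{t,j}w_{t-1,j}^2+a_dN_d .$$
For smooth $f$ with $f$ and $\mathcal Vf$ bounded, integration by parts gives
$$\mathbb E_a[\omega f\,a_dN_d]=\bar\omega\,\tilde{\mathbb E}_a[\mathcal Vf+fH],\qquad H=\mathcal V\log\omega+\sum e_{t,j}(1-w_{t-1,j}^2). \tag{9}$$
We have $|H|\le C(1+\Phi)$. Taking $f=1$ shows that $\tilde{\mathbb E}_aH=\partial\log\bar\omega/\partial\xi_d$. Below, $\partial_d$ means $\partial/\partial\xi_d$.

**The test statistic.** Write $\Psi_0=\Psi(\cdot-\xi^0)$. Let $\psi$ be $\Psi_0$ times a smooth cutoff with bounded derivatives, equal to $1$ on the cube of radius $\epsilon T/2$ about $\xi^0$ and to $0$ outside radius $\epsilon T/2+1$. By (3), $\nu(\|\xi\|_\infty\le r)\le e^{(p+D)r}$ for $r\ge T$. So for large $K$,
$$\partial_dM(\xi^0)=-\int\partial_d\psi\,d\nu+O(e^{-T}). \tag{10}$$
Define
$$F=e^{-\sum_{j\ne d}\xi_j}\psi/\bar\omega,\qquad F^*=e^{-\sum_{j\ne d}\xi_j}\Psi_0/\bar\omega .$$
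Then $F$ and its first two derivatives are $O(F^*)$, and $\log F^*$ has bounded gradient.

Let $\hat\xi_j=\frac12\log(S_j^+/S_j)$ and $\zeta=\prod_j\vartheta(\log S_j^+-\eta T/2)$, where $\vartheta$ now rises smoothly from $0$ to $1$ on $[0,1]$. Put
$$f=\zeta F(\hat\xi),\qquad\chi=\operatorname{sgn}(\hat a_d)\,\omega f .$$

**Large noise.** Let $\mathcal G=\{\|w\|\le e^{\eta T/8}\}$. The triangle inequality gives
$$\big||a_j|e^{-\hat\xi_j}-1\big|\le\|w\|/\sqrt{S_j^+}. \tag{11}$$
Thus $\chi\ne0$ forces $\|w\|\ge e^{-CT}\|a\|_\infty-1$. Also $S_d\chi^2\le e^{CT}$, because $S_d^+\omega^2\le v^2$, and hence $|\chi N_d|\le e^{CT}\|w\|$. By Gaussian tails and (3), the complement of $\mathcal G$ contributes $O(e^{-2T})$ to both integrals in (1).

**Main term.** Put $\gamma=e^{-\eta T/8}$. On $\mathcal G\cap\{\zeta>0\}$ we have $\|w\|\le\gamma\sqrt{S_j^+}$ for all $j$. So $\hat\xi=\xi+O(\gamma)$ by (11), and $\operatorname{sgn}\hat a_d=\operatorname{sgn}a_d$. In particular, $\chi$ vanishes on $\mathcal G$ unless $\|\xi-\xi^0\|_\infty\le\epsilon T$. Fix such a parameter.

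We have $\mathcal V\hat\xi_j=0$ for $j\ne d$. On $\mathcal G\cap\{\zeta>0\}$,
$$\mathcal V\hat\xi_d=1+\sum_{t=0}^{L-1}t\Big(\frac{x_{t+1,d}^2}{S_d^+}-\frac{x_{t,d}^2}{S_d}\Big)=1+O(\gamma),$$
since the two normalized state vectors agree up to sign and an error $O(\gamma)$. Moreover $\mathcal V\hat\xi$ is always bounded, and $|\mathcal V\zeta|\le C\mathbf 1\{0<\zeta<1\}$.

By (4), each $S_j^+$ contains a state with variance at least $e^{\eta T}/L$ under $\tilde{\mathbb P}_a$. Therefore $\tilde{\mathbb P}_a(\zeta<1)\le C\gamma^2$. The probability $\tilde{\mathbb P}_a(\mathcal G^c)$ is doubly exponentially small in $T$. Taylor's theorem and the Cauchy–Schwarz inequality now give
$$\tilde{\mathbb E}_a[\mathcal Vf+fH]=\partial_dF+F\,\partial_d\log\bar\omega+O(\gamma F^*),$$
with the right side evaluated at $\xi$. By (9),
$$\mathbb E_a[\chi N_d]=\frac{\partial_d\psi+O(\gamma\Psi_0)}{\prod_j|a_j|}.$$
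Finally, $a_d^2S_d\le2S_d^++2\|w\|^2\le2v^2\Phi$, so
$$\mathbb E_a[S_d\chi^2]\le\frac{C\bar\omega v^2(F^*)^2}{a_d^2}\le\frac{C\rho\,\Psi_0}{\prod_j|a_j|}.$$
Integrate both estimates against $\pi$, and apply (1) and (10). ∎

## F Proof of Theorem 1

The equality $L^{D-2}=(L-1)^D$ is impossible, since $L$ and $L-1\ge3$ are coprime. By Lemma 3, it remains to prove inadmissibility under (R) for $D\ge L$ and under (C) for $q^D<L^{-2}$.

### F.1 An Expanding Path

We construct an axis-parallel path from a point $\alpha^*$ to $\mu\alpha^*$, with $\mu>1$. At every $\xi^0=T\alpha$ on the path, (4) will hold for the moving coordinate, with $v=e^{\eta T}$ and $\rho=e^{-cT}$. We choose $\eta$ small, then $\epsilon$ much smaller, and take $T$ large.

All bounds below are monomials in the $|a_j|$, so they change by a factor $e^{O(\epsilon T)}$ over the cube in Lemma 5. It therefore suffices to check them at its center. Signs of the $a_j$ do not affect (4), so take $a_j>0$.

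Let $G_{t,j}$ be the response to a unit impulse in the first noise after the most recent zero initial state. If all responses for $t\ge1$ are at least $1$, then $\mathbb E_ax_{t,j}^2\le DL\,G_{t,j}^2$. By (8), the second condition in (4) then follows from a fixed positive lower bound on
$$b_d=\sum_j\alpha_j-T^{-1}\max_{1\le t\le L}\log G_{t,d}.$$
For the first condition, note that $\tilde{\mathbb E}_ax_{t,j}^2\ge y_{t,j}^2/\Phi(y)$ for every nonzero deterministic trajectory $y$. It suffices to find, for each block, a trajectory with $\Phi(y)\le L+1$ that reaches $v$ at some time $1\le t\le L$ of that block. We use three trajectories.

(a) A unit impulse at the first step of block $j$. This works if $\alpha_j\ge\eta$ and the impulse does not reach block $d$.

(b) The response $G$ through block $d$, scaled so that its maximum over times $1,\dots,L$ of that block is $v$. This works for block $d$ if $G_{L,d}\ge v$.

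(c) The trajectory equal to $G/G_{0,d}$ before the state $x_{0,d}$, and zero from that state on. Under (C), this works for all $j<d$ if $d\ge3$, $G_{0,d}\ge1$ and $\alpha_2,\dots,\alpha_{d-1}\le-\eta$.

**Reset.** Take $\alpha^*=(1,\dots,1)$ and $\mu=1+1/L$, and raise the coordinates one at a time. Then $b_d\ge D-(L-1)\mu\ge1/L$. Trajectories (a) and (b) cover all blocks.

**Cold start.** Put $\delta=1/L-Lq^D>0$, $\mu=1+\delta/L$ and
$$\alpha^*=(1,\,-q+D\eta,\,-\eta,\dots,-\eta).$$
The path has five stages.

1. For $d=D,\dots,3$ in turn, raise $\alpha_d$ to $q^{d-1}$.
2. Raise $\alpha_2$ to $0$.
3. Raise $\alpha_1$ to $\mu$.
4. Lower $\alpha_2$ to $\mu\alpha_2^*$.
5. For $d=3,\dots,D$ in turn, lower $\alpha_d$ to $\mu\alpha_d^*$.

Throughout, $\alpha\ge\alpha^*$ or $\alpha\ge\mu\alpha^*$ coordinatewise. Hence
$$T^{-1}\log G_{L,j}=(L-1)\alpha_1+L\sum_{i=2}^j\alpha_i\ge2L\eta. \tag{12}$$
Since $\log G$ is linear in time within each block, all responses are at least $1$.

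In stages 1 and 5, (6) gives
$$b_d\ge\frac1L+\sum_{j>d}q^{j-1}-(L-1)q^{d-1}-O(\eta)=\delta-O(\eta).$$
Trajectories (a), (b) and (c) cover the later, current and earlier blocks, respectively.

In stages 2–4, we have $\alpha_2\le0$, with equality in stage 3. By (6),
$$b_d=\sum_{j\ge3}q^{j-1}-(L-2)\alpha_1\ge L-2+\delta-(L-2)\mu=2\delta/L .$$
Trajectory (b) reaches $v$ in both of the first two blocks, and (a) covers the rest.

### F.2 Propagation along the Path

Fix $p$ as specified below, and then a large $R_0$. Let $\pi$ be finitely supported with $\pi\{0\}\ge1$. Divide it by
$$\max_{r\ge R_0}r^{-p}\pi(\|a\|_\infty\le r)\ge R_0^{-p}.$$
We claim that the normalized measure has $\mathcal E>1$. The original measure then has $\mathcal E>R_0^{-p}$, and Lemma 1(ii) completes the proof.

Suppose not. Then (3) holds at a maximizing $R\ge R_0$. Put $T=\log R$. By Lemma 4 and a covering by unit cubes, some $\xi^0\in[T,C_0T]^D$ satisfies
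$$M(\xi^0)\ge e^{(p-(D+1)C_0-1)T}.$$

Lower its coordinates one at a time to $T\alpha^*$. On this initial path $\alpha\ge\alpha^*$, so $G_{L,j}\ge e^{2L\eta T}$ for every $j$. Take $v=e^{C_1T}$ larger than all responses. The unscaled responses and (8) verify (4) with $\rho=e^{C_2T}$, where $C_1,C_2>0$ do not depend on $p$.

Choose $p=(D+1)C_0+C_2+3$. Then $M$ starts above $e^{(C_2+2)T}$. While $M\ge e^{(C_2+1)T}$, Lemma 5 gives $|\partial_d\log M|\le Ce^{-cT}$. The path has length $O(T)$, so $M(T\alpha^*)\ge4$.

Now follow the path of F.1 at scales $T_i=\mu^iT$, for $i=0,1,\dots$. While $M\ge1$, Lemma 5 bounds the total variation of $\log M$ by $\sum_iCT_ie^{-cT_i}$. This is less than $\log2$ for large $R_0$. Thus $M\ge2$ along an unbounded path. But $\nu$ is finitely supported, so $M$ vanishes at infinity, a contradiction. ∎

## G Proof of Theorem 2

Constants are now absolute. We choose $c_1\ge1$ first and then $c_2$, so that $snL$ and $s^2k$ are as small as needed. We use Gaussian hypercontractivity [20]: $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for polynomials $f$ of degree at most $j$ and $r\ge2$.

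Let $W_d$ be the noise matrix, $P_d$ the projection onto the row space of $Z_d$, and $Y_d=(\phi_d-\phi_\theta)Z_d$. Put
$$V_d=\|W_dP_d\|_F^2,\qquad N_d=\langle W_d,Y_d\rangle,\qquad Q_d=\|Y_d\|_F^2,\qquad J_d=\|W_d+Y_d\|_F^2.$$
Dropping the index means summing over blocks. Let $N_0=\sum_d\langle W_d,\phi_dZ_d\rangle$ and $\gamma=e^{-s(J-k)/2}$. The risk of the LSE is $\mathbb EV$. Since $(x+y)^2\le\frac43x^2+4y^2$, rule (5) reduces it by at least $\mathrm I+\mathrm{II}$, where
$$\mathrm I=\mathbb E\big[2\gamma(V+N)-\tfrac43\gamma^2(V+2N+Q)\big],\qquad\mathrm{II}=\mathbb E\big[(2V+2N_0-4)/J_0\big].$$

If $y_t$ is the first coordinate of $x_{t,d}$, then $V_d\ge\|\sum_tw_{t,d}y_t\|^2/\sum_ty_t^2$. The numerator has degree four, and its mean is $n$ times that of the denominator. Hypercontractivity and the Paley–Zygmund and Markov inequalities give $\mathbb P(V_d\ge cn)\ge c$. Consequently,
$$\mathbb E[V_de^{-U}]\ge cn\quad\text{whenever }U\ge0\text{ and }\mathbb EU\le1. \tag{13}$$

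### G.1 Lower Bound on II

Replace every $\phi_d$ by $r\phi_d$, with $r\ge1$. The linear map from noises and inputs to states is multiplied on the left by $\operatorname{diag}(r^t)$ and on the right by a diagonal contraction. Its singular values therefore grow by at most a factor $r^L$, so $\mathbb E_{r\phi}[1/J_0]\ge r^{-2L}\mathbb E_\phi[1/J_0]$. Differentiating at $r=1$, where the score is $N_0$, gives
$$\mathbb E[N_0/J_0]\ge-2L\,\mathbb E[1/J_0].$$

Let $\tau_d=\mathbb E\|X_d\|_F^2$, and take $d$ outside the six blocks with largest $\tau_j$. Put $g(t)=\mathbb E\exp(-t\sum_{j\ne d}\|X_j\|_F^2)$. For $t\ge1/\tau_d$,
$$-\frac{tg'(t)}{g(t)}\ge\sum_{j\ne d}\frac{t\tau_j}{1+2t\tau_j}\ge2 .$$
Hence $\int_0^{1/\tau_d}g\ge\frac12\int_0^\infty g\ge\frac12\mathbb E[1/J_0]$. By independence and (13),
$$\mathbb E[V_d/J_0]=\int_0^\infty\mathbb E[V_de^{-t\|X_d\|_F^2}]\,g(t)\,dt\ge cn\,\mathbb E[1/J_0].$$
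Summing over $d$ gives
$$\mathrm{II}\ge\big(cn(D-6)-4L-4\big)\mathbb E[1/J_0]\ge\mathbb E[1/J_0]. \tag{14}$$

### G.2 Lower Bound on I

Let $\Gamma(t)=\mathbb Ee^{-t(J-k)/2}$, and let $\mathbb E^t$ be expectation under the law weighted by $e^{-tJ/2}$. Under this law the blocks are independent, and the noises and inputs are centered Gaussian with covariance at most $I$.

Let $\Sigma_d$ be the unweighted covariance of $W_d+Y_d$, viewed as a vector. Then
$$\mathbb E^tJ_d=\operatorname{tr}\Sigma_d(I+t\Sigma_d)^{-1},\qquad\operatorname{tr}\Sigma_d=nL+\mathbb EQ_d,\qquad\operatorname{tr}\Sigma_d^2\le8\big(nL+(\mathbb EQ_d)^2\big). \tag{15}$$
The last bound follows from the triangle inequality for the Schatten 4-norm.

Call a block *small* if $s\,\mathbb EJ_d\le1/32$, and set $\Lambda_d=s\,\mathbb EQ_d$. For the other blocks set $\Lambda_d=s\,\mathbb E^sJ_d\ge1/33$. Let $\Lambda=\sum_d\Lambda_d$, and take $t\in[s/2,2s]$.

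For a small block, (15) gives $\mathbb E^tJ_d-nL\ge\frac12\mathbb EQ_d-16snL$, and $\mathbb E^tQ_d\le\mathbb EQ_d$. Since $\mathbb EN_d=0$ and $\mathbb EN_d^2=\mathbb EQ_d$, bounding the covariance of $N_d$ with $e^{-tJ_d/2}$ gives
$$|\mathbb E^tN_d|\le Cs\sqrt{\mathbb EQ_d}\,(\sqrt{nL}+\mathbb EQ_d).$$
For any other block, $\Lambda_d/(2s)\le\mathbb E^tJ_d\le2\Lambda_d/s$. Also $\mathbb E^tQ_d\le2\mathbb E^tJ_d+2nL$ and $|\mathbb E^tN_d|\le nL+\sqrt{nL\,\mathbb E^tJ_d}$. Summing over all blocks,
$$\mathbb E^tJ-k\ge\frac{\Lambda}{4s}-16sk,\qquad\mathbb E^tQ\le\frac{C\Lambda}s,\qquad|\mathbb E^tN|\le Cn\sqrt{DL}\,(1+\Lambda).$$
Since $(\log\Gamma)'=-\frac12(\mathbb E^tJ-k)$, it follows that
$$\Gamma(2s)\le1.01e^{-\Lambda/8}\Gamma(s),\qquad\Gamma(s)\le1.01e^{-\Lambda/16}\Gamma(s/2). \tag{16}$$

For a small block, (13) gives $\mathbb E^sV_d\ge cn$, and Jensen's inequality gives $\mathbb E^{2s}V_d\le e^{1/64}\mathbb E^sV_d$. There are at most $33\Lambda$ other blocks, and each has $\mathbb E^{2s}V_d\le nL$. As $V+2N+Q\ge0$, these estimates yield
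$$\frac{\mathrm I}{\Gamma(s)}\ge\frac12\mathbb E^sV-\frac{C\Lambda e^{-\Lambda/8}}{s}-Cn\sqrt{DL}(1+\Lambda)\ge cDn-Cn\sqrt{DL}(1+\Lambda),$$
where the last step fixes $c_1$ large.

If $1+\Lambda\le c'\sqrt{D/L}$ for a small constant $c'$, then $\mathrm I\ge0$ and (14) proves strict domination. Otherwise $\mathrm I\ge-Ck(1+\Lambda)\Gamma(s)$.

Expressing the states through the residuals $W_d+Y_d$ and the inputs gives $\mathbb E^sJ_0\le C\kappa^2(k/s+DL)\le C\kappa^2k^2$. By (14), the Cauchy–Schwarz inequality and (16),
$$\mathrm{II}\ge\frac{(\mathbb E\gamma^{1/2})^2}{\mathbb E[\gamma J_0]}\ge\frac{c\,e^{\Lambda/8}}{\kappa^2k^2}\,\Gamma(s).$$
Here $1+\Lambda>c'\sqrt{c_2}\log(\kappa k)$, so $\mathrm I+\mathrm{II}>0$ for large $c_2$.

### G.3 Upper Bound on the Risk Ratio

By (5),
$$\mathcal R(\phi,\tilde\phi)\le3\mathbb E[(1-\gamma)^2V]+3\mathbb E[\gamma^2Q]+3\mathbb E[1/J_0].$$
Residuals and states depend on the noises through unit triangular maps, so their covariance matrices have determinant at least $1$. For a $k\times k$ covariance matrix $\Sigma$ with this property, $\det(I+t\Sigma)\ge(1+t)^k$. Hence $\Gamma(t)\le e^{t^2k/4}$ and $\mathbb E[1/J_0]\le1$. In particular, $\mathbb E[\gamma^2Q]=\Gamma(2s)\mathbb E^{2s}Q\le C\mathcal Q$.

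Next, $|1-\gamma|\le s|J-k|(1+\gamma)$. Hölder's inequality, hypercontractivity and (15) give $\|1-\gamma\|_4^2\le Cs^2(k+\mathcal Q^2)$.

Since $V_d\le\|W_d\|_F^2$, a chi-square tail bound gives $\mathbb EV_d^2\le CnL\,\mathbb EV_d+C$. Independence and $\mathbb EV\ge cDn$ then give $\|V\|_2\le C\,\mathbb EV$. Altogether,
$$\frac{\mathcal R(\phi,\tilde\phi)}{\mathbb EV}\le C\Big(\frac{L+\mathcal Q}{Dn}+\frac{\mathcal Q^2}{D^2n^2}\Big).$$
The ratio is less than $1$ by G.2, so the last term can be absorbed into the first. ∎
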